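# Learning Regular Languages Using Smallest Consistent Residual Automata: Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Lemay and Terlutte showed that the canonical residual finite state automaton (RFSA) of a regular language can be inferred from a number of examples quadratic in the size of its minimal DFA. We show that this theorem cannot be extended to learners that return a smallest consistent RFSA. Fix an alphabet of $k\ge2$ letters. First, deciding whether a sample is consistent with an RFSA of at most $n$ states is PSPACE-complete, although the same question is NP-complete for both DFA and NFA. It remains PSPACE-hard with an additive error $n^{1-\eta}$, for any fixed $0<\eta<1$. Second, for infinitely many $n$, there is a language whose minimal DFA and canonical RFSA both have $n$ states, and for which $2^{(k-1+o(1))n^2}$ examples are needed to make the canonical RFSA a smallest consistent one. The constant $k-1$ is the largest possible.

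**Key words:** regular inference, residual automata, characteristic samples, lower bounds.

## 1 Introduction

A natural way to learn a regular language is to look for a smallest automaton consistent with the data. The cost of this method is well understood for deterministic automata (DFA). Over a fixed alphabet, $O(n^2)$ examples suffice to separate a minimal DFA with $n$ states from all inequivalent DFA of at most that size [Vas73, Cho78, Gol78]; see [KLS21] for the total length of related certificates. The associated decision problem is NP-complete [Gol78]. It is also NP-complete for non deterministic automata (NFA) [PW93].

Denis, Lemay and Terlutte [DLT00] introduced a class lying between these two, the residual finite state automata (RFSA). Every regular language has a canonical RFSA, which is minimal in the class. Their algorithm DeLeTe computes it from any sample containing a *characteristic* sample. This sample may contain very long words, but its *cardinal* is quadratic in the size of the minimal DFA. On other samples, DeLeTe only promises a consistent automaton. Can it be improved so that its output is always a smallest consistent RFSA, or nearly so?

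The closest negative results say that NFA [Hig97] and RFSA [DLT04] are not polynomially characterizable. They concern the total length of the sample, and leave its cardinal open. As for running time, NP-hardness follows from [PW93]. Several problems on RFSA are PSPACE-complete when the input is an automaton [DLT02], but here the input is only a list of labelled words.

We prove two lower bounds, for every fixed alphabet of $k\ge2$ letters. The first is that the smallest consistent RFSA problem is PSPACE-complete. Unless NP = PSPACE, it is therefore harder than the same problem for the two classes that surround RFSA. Hardness persists with an additive error $n^{1-\eta}$, where $n$ is the optimum. This exponent cannot be raised above 1: an NP oracle suffices to reach an error $n/(k-1)+\log_k|S|+2$ on a sample $S$.

The second bound holds whatever the running time. For some languages with $n$ residuals, all prime, the canonical RFSA becomes a smallest consistent one only after $2^{(k-1+o(1))n^2}$ examples. Up to the $o(1)$, this is the number of all languages having an RFSA with $n$ states. So one can do essentially no better than to refute the competitors one at a time. On these languages, polynomially many examples cannot suffice for a learner whose output is an RFSA of size subexponential in the optimum.

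We fix the notation in Sect. 2 and compare RFSA with NFA on finite samples in Sect. 3. The two constructions are given in Sect. 4.1 and 4.2, the hard languages in Sect. 4.3, and the theorems in Sect. 4.4.

## 2 Preliminary

### 2.1 Languages and Automata

The alphabet $\Sigma$ has $k\ge2$ letters, two of which are $a$ and $b$. Asymptotic notation may depend on $k$, and $\log$ means $\log_2$. The empty word is $\varepsilon$.

Let $A=\langle\Sigma,Q,Q_0,F,\delta\rangle$ be an NFA. We write $L(A)$ for its language, $L_q$ for the language accepted from the state $q$, and $A(u)$ for the set $\delta(Q_0,u)$. The *residual* of a language $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. The automaton $A$ is an *RFSA* if every $L_q$ is a residual of $L(A)$.

We call a state $q$ *isolated* if $A(u)=\{q\}$ for some word $u$. An NFA whose states are all isolated is an RFSA.

A residual is *prime* if it is not the union of the residuals it strictly contains. Every residual of a regular language $L$ is the union of the prime residuals it contains. The number $\rho(L)$ of prime residuals is the number of states of the canonical RFSA of $L$, and no RFSA for $L$ has fewer states [DLT00, DLT02].

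An NFA $C$ is *mortal* if $C(w)=\emptyset$ for some word $w$. Deciding mortality over a two-letter alphabet is PSPACE-complete: it is the non-universality problem for NFA whose states are all final [KRS09].

### 2.2 Learning Languages

A *sample* $S$ of $L$ is a finite set of words, each labelled according to its membership in $L$. Its cardinal is $|S|$. An automaton is *consistent* with $S$ if it agrees with all the labels. We write $\mathrm{nfa}(S)$ and $\mathrm{rfsa}(S)$ for the least number of states of a consistent NFA and of a consistent RFSA.

**Definition 1.** *Let $\mathrm{cert}(L,g)$ be the least cardinal of a sample $S$ of $L$ such that every RFSA with at most $g$ states consistent with $S$ recognizes $L$.*

When $g<\rho(L)$, the condition on $S$ says that $\mathrm{rfsa}(S)>g$. Such samples are the certificates of [HPRW96]. When $g\ge\rho(L)$, they are the teaching sets of [GK95].

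## 3 RFSA and Finite Samples

We first count the competitors that a sample may have to refute.

**Lemma 1.** *At most $2^{(k-1)g^2+O(g\log g)}$ regular languages $L$ satisfy $\rho(L)\le g$.*

*Proof.* Let $r=\rho(L)$. A prime residual $P\ne L$ has the form $(uc)^{-1}L$ with $c\in\Sigma$. It is the union of the residuals $c^{-1}P'$, where $P'$ ranges over the primes contained in $u^{-1}L$. Being prime, it equals one of them. So $c^{-1}P'$ is prime for at least $r-1$ of the $kr$ pairs $(P',c)$.

For each such pair, record this prime. For each of the other pairs, of which there are at most $(k-1)r+1$, record the set of primes contained in $c^{-1}P'$. Record also the primes contained in $L$ and those containing $\varepsilon$. This describes an NFA for $L$, because the state $P$ accepts exactly $P$, by induction on the length of words. The number of descriptions is at most
$$(g+1)\cdot2^{kg}\cdot g^{kg}\cdot2^{g((k-1)g+1)}\cdot4^g.\qquad\square$$

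We shall use two operations on an NFA $A$.

- An *access tree* for a non empty set $X$ of states is a deterministic tree whose leaves are the states of $X$ and whose inner nodes are new states. One needs only $\lceil(|X|-1)/(k-1)\rceil$ inner nodes. If the root is isolated, then so are all the nodes and leaves.
- Suppose that states and transitions have been added to $A$, with no new transition leaving a state of $A$. To *divert* a non empty word $u$ to a set $I$ of states, add a state $[v]$ for each proper prefix $v$ of $u$. It is final when $v\in L(A)$, and $[\varepsilon]$ becomes the only initial state. On a letter $c$, the state $[v]$ goes to $[vc]$ if $vc$ is a proper prefix of $u$, to $I$ if $vc=u$, and to $A(vc)$ otherwise.

After the second operation, the states $[v]$ are isolated, the word $u$ leads exactly to $I$, and the language agrees with $L(A)$ outside $u\Sigma^*$.

**Lemma 2.** *Let $A$ be an NFA with $s$ states and $u$ a non empty word. Some RFSA with at most $\frac{k}{k-1}s+|u|+1$ states agrees with $A$ outside $u\Sigma^*$. Consequently, for every non empty sample $S$,*
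$$\mathrm{nfa}(S)\le\mathrm{rfsa}(S)\le\tfrac{k}{k-1}\,\mathrm{nfa}(S)+\log_k|S|+2.$$

*Proof.* We may assume $s\ge1$. Add an access tree for all the states of $A$, and divert $u$ to its root. Every state is now isolated. For the last inequality, there are more than $|S|$ words of length $\lfloor\log_k|S|\rfloor+1$. Choose for $u$ one that is a prefix of no word of $S$. $\square$

## 4 Learning Regular Languages Using Smallest RFSA

### 4.1 A Hard Sample

We build a sample that can be satisfied by an RFSA without extra states exactly when a given NFA is mortal.

Let $C$ be an NFA over $\{0,1\}$ with states $1,\dots,m$ and transition function $\delta_C$. We may assume that $1$ is its only initial state and has no incoming transition. Let $t\ge1$.

The automaton $A$ consists of $t$ *segments* and one more state $\mathit{in}_{t+1}$. Omitting the index $j$, segment $j$ has the states $\mathit{in}$ and $\mathit{out}$, the *simulating* states $p_1,p_1',\dots,p_m,p_m'$, and the *special* states $x,x'$. The transitions on $a$ form two paths:
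$$\mathit{in}\to p_1\to p_1'\to\cdots\to p_m\to p_m'\to\mathit{out},\qquad x\to x'\to\mathit{in}_{j+1}.$$
The transitions on $b$ are
$$\begin{aligned}
&\delta(\mathit{in},b)=\{x,p_1\},&&\delta(\mathit{out},b)=\{\mathit{in}_{j+1}\},\\
&\delta(p_i,b)=\{p_l\mid l\in\delta_C(i,0)\},&&\delta(p_i',b)=\{p_l\mid l\in\delta_C(i,1)\},\\
&\delta(x,b)=\delta(x',b)=\{x\}.
\end{aligned}$$
There are no other transitions. The only initial state is $\mathit{in}_1$ and the only final state is $\mathit{in}_{t+1}$. The number of states is $n=t(2m+4)+1$.

Let $\varphi$ be the morphism $0\mapsto b$, $1\mapsto ab$. From the states $p_i$, the word $\varphi(w)$ acts as $w$ does in $C$. The words $\varphi(w)$ are also exactly the labels of the paths from $x$ to $x$.

We attach a prefix $u_q$ to each state $q$. Put $u_{\mathit{in}_1}=\varepsilon$, append one $a$ at each step of the path from $\mathit{in}$ to $\mathit{out}$, and put
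$$u_{\mathit{in}_{j+1}}=u_{\mathit{out}}\,b,\qquad u_x=u_{\mathit{in}}\,bb,\qquad u_{x'}=u_x\,a.$$
These words have the following property.

**(1)** If $q$ is not special, then $A(u_q)=\{q\}$. If $q$ is special, then $A(u_q)$ consists of $q$ and of some simulating states of its segment, other than $p_1$.

We also attach a suffix $y_q$ to each state. Put $y_{\mathit{in}_{t+1}}=\varepsilon$ and $y_{\mathit{out}}=b\,y_{\mathit{in}_{j+1}}$. For any other $q$, put $y_q=a\,y_r$, where $r$ is the $a$-successor of $q$. No state has two $a$-predecessors, and $\mathit{out}$ is the only $b$-predecessor of $\mathit{in}_{j+1}$. By induction, $y_q$ is accepted from $q$ and from no other state. Hence $wy_q\in L(A)$ if and only if $q\in A(w)$.

**Definition 2.** *The sample $S_{C,t}$ consists of the words $u_q\,c\,y_r$, for all states $q,r$ and all $c\in\Sigma\cup\{\varepsilon\}$, labelled according to $L(A)$.*

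It can be computed in time polynomial in $m$ and $t$. Let $B$ be any NFA consistent with it. Consistency gives:

**(2)** If $c\in\Sigma\cup\{\varepsilon\}$ and some state of $B(u_qc)$ accepts $y_r$, then $r\in A(u_qc)$.

Since $u_qy_q$ is positive, we can choose a state $\pi(q)\in B(u_q)$ that accepts $y_q$. The map $\pi$ is injective, by the fooling set argument of [Bir92]. Indeed, $\pi(q)=\pi(r)$ gives $r\in A(u_q)$ and $q\in A(u_r)$, and then $q=r$ by (1). In particular,
$$\mathrm{nfa}(S_{C,t})=n.$$
We call the states of $B$ outside the image of $\pi$ *spare*, and write $\sigma$ for their number.

**Lemma 3.**

1. *If $r$ is special, then $\pi(r)$ is not initial, and every transition $\pi(q)\xrightarrow{c}\pi(r)$ of $B$ comes from a transition $q\xrightarrow{c}r$ of $A$.*
2. *All but at most $2\sigma$ segments are* sound, *in the following sense: for each transition $q\xrightarrow{c}r$ with both ends in the segment, $B$ has the transition $\pi(q)\xrightarrow{c}\pi(r)$.*

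*Proof.* 1. The state $\pi(r)$ is not initial, by (2) applied to $u_{\mathit{in}_1}=\varepsilon$. A transition $\pi(q)\xrightarrow{c}\pi(r)$ gives $r\in A(u_qc)$. No simulating state has a transition to a special state, so (1) gives $r\in\delta(q,c)$.

2\. For each transition $q\xrightarrow{c}r$ inside a segment, fix an accepting run of $B$ on $u_qcy_r$. Call the transition of this run that reads $c$ its *step*.

Suppose that $q\xrightarrow{c}r$ in segment $j$ and $q^*\xrightarrow{c^*}r^*$ in segment $j^*$ have steps with the same origin. Then $B$ accepts $u_qc^*y_{r^*}$, so $r^*\in A(u_qc^*)$. No transition of $A$ goes to an earlier segment, so $j^*\ge j$. By symmetry, $j=j^*$. If the two steps have the same end, the word $u_qcy_{r^*}$ gives the same conclusion. Thus at most $2\sigma$ segments have a step that involves a spare state.

In any other segment, the step of $q\xrightarrow{c}r$ has the form $\pi(\bar q)\xrightarrow{c}\pi(\bar r)$. By (2),
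$$\bar q\in A(u_q),\qquad r\in A(u_{\bar r}),\qquad\bar r\in A(u_{\bar q}c).$$
We use (1) to show that $\bar q=q$ and $\bar r=r$.

- If $q$ is simulating, then $\bar q=q$. So $\bar r$ is not special, and $\bar r=r$.
- If $q=\mathit{in}$, then $\bar q=q$. Here $r$ is $x$ or $p_1$, and so $\bar r=r$.
- If $q$ is special, then so is $r$, and $\bar r=r$. It follows that $\bar q$ is not simulating, and so $\bar q=q$. $\square$

**Lemma 4.** *If $C$ is mortal, then $\mathrm{rfsa}(S_{C,t})=n$. Otherwise, $\mathrm{rfsa}(S_{C,t})\ge n+t/(2k+3)$.*

*Proof.* Suppose that $C(w)=\emptyset$. In each segment, $u_{\mathit{in}}\,b\,\varphi(w)$ isolates $x$, and one more $a$ isolates $x'$. The other states are isolated by (1). So $A$ is an RFSA.

Now suppose that $C$ is not mortal and that $B$ is a consistent RFSA. Let $j$ be a sound segment. The state $\pi(x_j)$ belongs to both $B(u_{x_j})$ and $B(u_{\mathit{in}_j}b)$, while $A(u_{x_j})\cap A(u_{\mathit{in}_j}b)=\{x_j\}$. By (2), the only word $y_r$ accepted from $\pi(x_j)$ is $y_{x_j}$.

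Choose $w_j$ such that $w_j^{-1}L(B)=L_{\pi(x_j)}$. Some state of $B(w_j)$ accepts $y_{x_j}$, and none accepts any other $y_r$. In particular,

**(3)** $\pi(r)\notin B(w_j)$ for every $r\ne x_j$.

If a spare state of $B(w_j)$ accepts $y_{x_j}$, we charge $j$ to that state. It accepts no other $y_r$, so at most $\sigma$ segments are charged in this way.

Otherwise $\pi(x_j)\in B(w_j)$. Take a run on $w_j$ that ends in $\pi(x_j)$. It starts outside $\{\pi(x_j),\pi(x_j')\}$, so we can consider its last entry into this set. Write this entry as $P\xrightarrow{c}\pi(r)$, with $r\in\{x_j,x_j'\}$, and factor $w_j=w'cv$ accordingly. By Lemma 3(1), the word $v$ labels a path of $A$ from $r$ to $x_j$ inside $\{x_j,x_j'\}$.

The state $P$ is spare. If it were not, Lemma 3(1) would give $P=\pi(\mathit{in}_j)$, $c=b$ and $r=x_j$. Then $v$ would be in the image of $\varphi$, and soundness would give $\pi(p_1)\in B(w'c)$. As $C$ is not mortal, soundness would then put some $\pi(p_l)$ in $B(w_j)$, contradicting (3).

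We charge $j$ to the triple formed by $P$, $c$ and the kind ($x$ or $x'$) of $r$. No other sound segment $j^*$ is charged to this triple. Otherwise $P$ would also go on $c$ to the image of the counterpart of $r$ in segment $j^*$. From there $v$ leads to $\pi(x_{j^*})$ by soundness, again contradicting (3). So at most $2k\sigma$ segments are charged to triples.

Altogether, $t\le2\sigma+\sigma+2k\sigma$. $\square$

### 4.2 The Locks

Lemma 2 hides an access tree behind a word that the sample has not tried, as in a combination lock [Moo56]. A path of $M$ states offers only $k^M$ combinations. We now build non deterministic locks with about $M$ states and about $2^{(k-1)M^2}$ combinations.

The combination is stored in the transitions. As in the counting argument of [DKS02], one letter moves along the states and the other $k-1$ letters carry Boolean matrices. The difficulty is to force the word that opens the lock to spell out these matrices, using only $o(M)$ further states. For this we use parallel checks modulo small primes, a device that appears in [SM73] and in the example of long words in [DLT00].

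**Combinations.** Let $R\ge4$, and put
$$d=\lceil\log R\rceil,\qquad\ell=d^2,\qquad M=R\ell,\qquad E=(k-1)M^2.$$
An *address* is an integer in $\{0,\dots,R-1\}$, written in binary as a word of $\{a,b\}^d$. A *cell* is a pair $(\alpha,i)$, where $\alpha$ is an address and $1\le i\le\ell$. An *entry* is a tuple $e=(\alpha,i,c,\alpha',j)$ made of two cells and a letter $c\ne a$. Identify the letters other than $a$ with $0,\dots,k-2$, and give $e$ the number
$$\nu(e)=\big(((\alpha\ell+i-1)(k-1)+c)\,\ell+j-1\big)R+\alpha'.$$
This lists the entries as $e_0,\dots,e_{E-1}$. The *block* of $e$ with *flag* $f\in\{0,1\}$ is the word
$$\beta(e,f)=a\;\alpha\;a^{i-1}\;c\;a^{\ell-j+1}\;b^{d+2-f}\;a\;\alpha'\;a^{\ell+1}.$$
For each set $T$ of exactly $\lfloor E/2\rfloor$ entries, define the *combination*
$$z_T=\beta(e_0,f_0)\cdots\beta(e_{E-1},f_{E-1})\,b,\qquad\text{where }f_r=1\text{ if and only if }e_r\in T.$$
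The combinations are distinct and have the same length. There are at least $2^E/(E+1)$ of them.

**Checkers.** Let $\top$ be a final state with a loop on every letter. For each of the first $\lceil\log(E+1)\rceil$ primes $p$, we define a deterministic *checker* $D_p$, all of whose states are final. It parses its input as a sequence of blocks followed by $b$. It keeps, modulo $p$, the number of blocks already read and the sum of their flags. It performs two kinds of test modulo $p$.

- At the end of a block $\beta(e,f)$, it tests that $\nu(e)$ is congruent to the number of earlier blocks.
- On reading $b$ at a block boundary, it tests that the number of blocks is congruent to $E$ and the sum of the flags to $\lfloor E/2\rfloor$.

A syntax error or a failed test sends it to $\top$. If the last test succeeds, it has no transition on this $b$, and we say that it *stops*.

A block can be parsed from left to right with one counter of range $O(\ell)$ and a bounded amount of other information. This includes checking that the addresses are less than $R$. The tests need a bounded number of registers modulo $p$. There are $O(d)$ primes, each of value $d^{O(1)}$. So the checkers have $d^{O(1)}$ states in all.

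**Lemma 5.** *All the checkers stop while reading $w$ if and only if some combination is a prefix of $w$. They then stop on its last letter.*

*Proof.* Every combination passes all the tests. Conversely, suppose that all the checkers stop. They parse $w$ in the same way, so they stop at the same place, after some number $t$ of blocks. The product of the primes exceeds $E$. Hence two integers of $[0,E]$ that are congruent modulo all these primes are equal.

Number the blocks from $0$. If $r<t$ and $r\le E$, the entry of block $r$ must have number $r$. No entry has number $E$, so $t\le E$. The last test now gives $t=E$, and shows that exactly $\lfloor E/2\rfloor$ flags are $1$. $\square$

**The lock $G_T$.** Its states are those of the checkers, $\top$, a state $\tau$ with no outgoing transition, and a *memory*. Its initial states are those of the checkers. The memory consists of the $M$ cells and of two paths for each address $\alpha$:

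- an *input path*, which reads $\alpha$ and ends in the cell $(\alpha,1)$;
- an *output path*, which reads $b^{d+1}a\,\alpha$ and ends in $\top$.

The state $\top$ is not counted as part of the memory. The remaining transitions are as follows.

- On $a$, the cell $(\alpha,i)$ goes to $(\alpha,i+1)$ if $i<\ell$, and to the start of the output path of $\alpha$ if $i=\ell$.
- On $c\ne a$, the cell $(\alpha,i)$ goes to every cell $(\alpha',j)$ such that $(\alpha,i,c,\alpha',j)\notin T$.
- When $D_2$ reads the first letter of a block, it also goes to the start of every input path.
- Where $D_2$ would stop, it goes to $\tau$.

Besides the cells, $G_T$ has $O(Rd)+d^{O(1)}=o(M)$ states.

**Lemma 6.** *The automaton $G_T$ accepts every word outside $z_T\Sigma^*$. Moreover, $G_T(z_T)=\{\tau\}$, and no proper prefix of $z_T$ leads to $\tau$.*

*Proof.* If no combination is a prefix of $w$, then some checker does not stop, and $w$ is accepted.

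Now read a combination $z_{T'}$. Consider one of its blocks $\beta(e,f)$, with $e=(\alpha,i,c,\alpha',j)$, and assume that no memory state is active when it begins. After $a\,\alpha\,a^{i-1}$, the only active memory state is $(\alpha,i)$. After $c$, the active memory states are the cells $(\gamma,j')$ with $(\alpha,i,c,\gamma,j')\notin T$.

Next comes $a^{\ell-j+1}$. A run in a cell with $j'>j$ enters its output path too early, and dies on the next $a$. A run in a cell with $j'<j$ is still in a cell afterwards. So the start of the output path of $\gamma$ is now active exactly when $(\alpha,i,c,\gamma,j)\notin T$. The factor $b^{d+2-f}a\,\alpha'$ completes this path if $f=1$ and $\gamma=\alpha'$, and kills the run otherwise.

A run that enters an output path later in the block does so on a letter $a$. It then meets at most $d$ letters $b$ before the next $a$, and dies. During the final $a^{\ell+1}$, each run still in a cell reaches an output path within $\ell$ letters and dies on the following one. So no memory state is active at the end of the block, and the assumption holds for the next block.

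Thus the block leads to $\top$ exactly when $e\in T'\setminus T$. As $|T'|=|T|$, this happens for some block if $T'\ne T$, and then all of $z_{T'}\Sigma^*$ is accepted. If $T'=T$, the state $\top$ is never reached. On the last letter, $D_2$ enters $\tau$ for the first time and the other checkers stop. $\square$

**Lemma 7.** *Let $L$ be recognized by an NFA with $s$ states, and let $u$ be a non empty word such that $u\Sigma^*\subseteq L$. For each $T$, there is an RFSA $B_T$ with at most $M+o(M)+2s+|u|$ states that agrees with $L$ outside $uz_T\Sigma^*$. The term $o(M)$ does not depend on $L$, $u$ or $T$.*

*Proof.* Put the NFA and $G_T$ side by side. Let $X$ consist of the states of the NFA, the cells $(\alpha,1)$, and all the states of $G_T$ other than $\tau$ and the cells. Then $|X|=s+o(M)$. Add an access tree for $X$ with root $\tau$, and divert $u$ to the initial states of $G_T$. The resulting automaton $B_T$ has the stated size.

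It agrees with $L$ outside $u\Sigma^*$. By Lemma 6, it accepts all of $u\Sigma^*\setminus uz_T\Sigma^*$, as $L$ does. By the same lemma, $B_T(uz_T)=\{\tau\}$. So the tree nodes and the states of $X$ are isolated, and so are the states created by diverting $u$. Finally, $a^{i-1}$ leads from $\{(\alpha,1)\}$ to $\{(\alpha,i)\}$, so every cell is isolated. $\square$

### 4.3 Example

We need languages whose RFSA are much larger than their NFA. Such gaps are known from [DLT02]. The following family also has $\Sigma^*$ as a residual, as Lemma 7 requires.

For $h\ge1$, let $K_h$ be the set of words containing two different letters at distance $h$. Its complement is the set of words of period $h$. An NFA with $kh+2$ states recognizes $K_h$: it guesses the first of the two letters and keeps it for $h$ steps. Moreover, $a^hb\,\Sigma^*\subseteq K_h$.

**Lemma 8.** *The language $K_h$ has $n_h=1+(k^{h+1}-1)/(k-1)$ residuals, and all of them are prime.*

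*Proof.* The residual by a word of $K_h$ is $\Sigma^*$. The residual by any other word depends only on its last $h$ letters, so it is $P_y=y^{-1}K_h$ for some $y$ with $|y|\le h$.

The complement of $P_y$ consists of the prefixes of the infinite words $vvv\cdots$ with $v\in\Sigma^{h-|y|}y$. Hence $P_{y'}\subseteq P_y$ if and only if $\Sigma^{h-|y|}y\subseteq\Sigma^{h-|y'|}y'$, that is, if and only if $y'$ is a suffix of $y$. So the $P_y$ are distinct. Each is non empty, and the residuals it strictly contains form a finite chain. It is therefore prime. Finally, $\Sigma^*$ is prime because it is the only residual containing $\varepsilon$. $\square$

These languages are easy for DeLeTe. The proof shows that access words, witnesses of non-inclusion and witnesses of primality can all be taken of length at most $h+1$. So $K_h$ has a characteristic sample, in the sense of [DLT00], made of $O(n_h^2)$ words of length $O(\log n_h)$.

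### 4.4 Results

**Theorem 1.** *Fix an alphabet of $k\ge2$ letters. Given a sample $S$ and an integer $n$, it is PSPACE-complete to decide whether $\mathrm{rfsa}(S)\le n$. For every fixed $0<\eta<1$, it is PSPACE-hard to distinguish*
$$\mathrm{rfsa}(S)=n\qquad\text{from}\qquad\mathrm{rfsa}(S)\ge n+n^{1-\eta},$$
*even when $\mathrm{nfa}(S)=n$ and a smallest consistent NFA is given.*

*Proof.* The prefix tree of the positive words is a consistent RFSA, so we may assume that $n$ is less than its size. Enumerate the consistent NFA with at most $n$ states. Such an NFA is an RFSA if and only if, for each state $q$, some reachable set of states accepts exactly $L_q$. Sets of states can be enumerated in polynomial space. Their reachability and the equivalence of NFA can also be tested in polynomial space. So the problem is in PSPACE.

For hardness, map an NFA $C$ with $m$ states to the sample $S_{C,t}$, with
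$$t=\big((2k+3)(2m+5)\big)^{\lceil1/\eta\rceil}.$$
This takes polynomial time. Since $n\le t(2m+5)$, we have $n^{1-\eta}\le t^{1-\eta}(2m+5)\le t/(2k+3)$. By Lemma 4, the first case holds if $C$ is mortal and the second holds otherwise. In both cases, $A$ is a smallest consistent NFA. $\square$

**Theorem 2.** *Fix an alphabet of $k\ge2$ letters.*

1. *Every regular language $L$ satisfies $\mathrm{cert}(L,g)\le2^{(k-1)g^2+O(g\log g)}$, with a constant independent of $L$.*
2. *If $g_h<n_h$ and $g_h/h\to\infty$, then $\mathrm{cert}(K_h,g_h)=2^{(k-1+o(1))g_h^2}$.*

*In particular, the least cardinal of a sample of $K_h$ for which its canonical RFSA is a smallest consistent RFSA is $2^{(k-1+o(1))n_h^2}$, although its minimal DFA has only $n_h$ states.*

*Proof.* 1. For each language $L'\ne L$ with $\rho(L')\le g$, take one word on which $L$ and $L'$ differ. Lemma 1 bounds the number of these words.

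2\. Apply Lemma 7 to $K_h$, with $s=kh+2$ and $u=a^hb$. Choose the largest $R$ for which the bound of that lemma is at most $g_h$. We have $2s+|u|=o(g_h)$, and the ratio of consecutive values of $M=R\lceil\log R\rceil^2$ tends to $1$. So $M=(1-o(1))g_h$.

Each $B_T$ is an RFSA with at most $g_h<\rho(K_h)$ states, and therefore does not recognize $K_h$. A sample as in Definition 1 must refute it, and so must contain a word of $uz_T\Sigma^*$. These sets are pairwise disjoint. The sample thus has at least
$$\frac{2^E}{E+1}=2^{(k-1-o(1))g_h^2}$$
words. The matching upper bound is part 1. The last statement is the case $g_h=n_h-1$. $\square$

**Corollary 1.** *Let $f$ be non decreasing. Consider a learner, of any running time, that returns on every sample $S$ an RFSA with at most $f(\mathrm{rfsa}(S))$ states. For each $h$, let $S_h$ be a sample of $K_h$ on which it returns an automaton recognizing $K_h$.*

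1. *If $f(x)=x^c$ with $c\ge1$, then $|S_h|\ge2^{(k-1-o(1))n_h^{2/c}}$.*
2. *If $f(x)=2^{o(x)}$, then $|S_h|$ grows faster than every polynomial in $n_h$.*

*Proof.* The output has at least $n_h$ states, so $f(\mathrm{rfsa}(S_h))\ge n_h$. In the first case, apply Theorem 2 with $g_h=\lceil n_h^{1/c}\rceil-1$. In the second case, $\mathrm{rfsa}(S_h)/h\to\infty$, because $\log n_h=\Theta(h)$. Since $\mathrm{nfa}(S_h)\le kh+2$, Lemma 2 gives $\log|S_h|/\log n_h\to\infty$. $\square$

## 5 Remarks and Conclusion

For DFA, a quadratic number of examples both identifies the target and proves that it is minimal. For RFSA, the theorem of [DLT00] gives the first property, and Theorem 2 shows how far the second can fail. On every sample of $K_h$ of polynomial cardinal, some RFSA with $O(\log n_h)$ states is consistent. DeLeTe is right to return one with $n_h$ states, and any learner of RFSA that succeeds on such samples must overshoot the optimum as much.

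Theorem 2 describes the worst case, and some hypothesis on the language is needed. If $L$ is finite and $\rho(L)=n$, its words have length less than $n$. An NFA with $g$ states that accepts a word of length at least $n$ accepts one of length between $n$ and $n+g-1$. Hence $\mathrm{cert}(L,g)\le k^{n+g}$.

Lemma 2 also bears on the question of approximate learning raised at the end of [DLT00]. For any distribution and any $0<\eta<1$, some word $u$ of length $\lceil\log_k(1/\eta)\rceil$ is such that $u\Sigma^*$ has probability at most $\eta$. So every NFA with $s$ states is within error $\eta$ of an RFSA with at most $\frac{k}{k-1}s+\log_k(1/\eta)+2$ states. As approximate hypotheses, RFSA are almost as concise as arbitrary NFA.

Finally, with an NP oracle one can find a smallest consistent NFA and apply Lemma 2. This gives a consistent RFSA within a factor $k/(k-1)$ of the optimum, up to a logarithmic term. The factor in that lemma cannot be replaced by $1$. Lemma 4, applied to a two-state automaton that is not mortal, gives samples of cardinal $O(n^2)$ with $\mathrm{nfa}(S)=n$ and $\mathrm{rfsa}(S)\ge n+(n-1)/(16k+24)$. We do not know the best factor, nor whether approximation within some constant factor greater than $1$ is still PSPACE-hard.
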